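# Identification for logistic varying coefficient partially linear models with an independent index and no smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that separate constant from varying coefficients in the *generalized varying coefficient partially linear model* (GVCPLM) smooth over the index variable. We ask whether the separation is possible when the coefficient functions are only bounded and measurable. We study the logistic model with a fixed number of covariates, which are independent of the index and have a density bounded away from zero on a cube. If one slope is a nonzero constant, then the law of the response and the covariates determines the joint law of all the coefficients among all bounded competitors. Suppose next that the coefficients are bounded by $K$, and that either some slope is a constant of modulus at least $b$ or no coefficient is constant. Then, for some $\kappa>0$, a selector that never uses the index recovers the structure whenever the varying coefficients have standard deviation at least $n^{-\kappa}$. The best exponent, over all selectors including those that use the index, equals $1/4$ if $K<2b$ and the covariates have an everywhere positive continuous density. It is strictly smaller if $K\ge 2b$ or the covariates are bounded. For the probit link the identification fails.

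**Keywords:** Minimax separation, Mixed logit, Selection consistency, Structure identification.

**Mathematics Subject Classification (2010):** 62G08, 62G10, 62J12.

## 1. Introduction

Varying coefficient models let the effect of a covariate change with an index such as age or time (Hastie and Tibshirani 1993[11]; Cai, Fan and Li 2000[3]). Let $Y$ be a binary response, $\mathbf X=(X_1,\dots,X_p)^\top$ a vector of covariates and $T\in[0,1]$ the index. The logistic model is

$$\Pr(Y=1\mid \mathbf X,T)=h\Big(\phi_0(T)+\sum_{j=1}^p\phi_j(T)X_j\Big),\qquad h(u)=\frac1{1+e^{-u}}. \tag{1.1}$$

We call $\phi_1,\dots,\phi_p$ the slopes. Let $S_1\subset\{0,\dots,p\}$ be the set of $j$ for which $\phi_j(T)$ is almost surely constant. Structure identification is the problem of finding $S_1$.

This problem has been treated by cross-validation (Xia, Zhang and Tong 2004[24]) and by shrinkage (Hu and Xia 2012[13]; Li, Ke and Zhang 2015[17]). Our starting point is Wang, Wang and Amin (2018)[23]. They proved selection consistency of the group SCAD in the GVCPLM when the coefficient functions have smoothness $r>1/2$. All these methods compare observations with nearby values of $T$.

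We ask whether smoothness, or indeed the index, is needed at all. Without smoothness, nearby observations may have unrelated coefficients. If $T$ is independent of $\mathbf X$, what remains is the curve $\Pr(Y=1\mid\mathbf X)$, a mixture of logistic curves. A binary response has no overdispersion, so any evidence that a coefficient varies must come from the shape of this curve. A varying intercept distorts the same shape, and it may be arbitrarily dependent on the slopes.

The closest work concerns random coefficients. In linear regression, Breunig and Hoderlein (2018)[2] tested whether a coefficient is degenerate. Hermann and Holzmann (2021)[12] selected the random coefficients from the conditional variance. For binary responses, Ichimura and Thompson (1998)[14] and Gautier and Kitamura (2013)[10] use covariates of large support, and Gaillac and Gautier (2021)[9] trade that support against restrictions on the coefficients. The special regressor method (Lewbel 2000[16]) assumes that a designated slope is constant. Fox et al. (2012)[8] identified the mixed logit model from bounded covariates when the intercept is nonrandom. Allen and Rehbeck (2020)[1] allow an unknown random intercept that is independent of the slopes.

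Finite mixtures of logistic regressions were studied by Follmann and Lambert (1991)[7], and the nonparametric likelihood estimator by Li, Zhang and Bing (2026)[18]. The recent paper [6] shows that logistic mixtures with compactly supported locations and finitely many scales are identifiable.

We prove that a logistic model with a nonzero constant slope is identified against every bounded competitor. The competitor may have a continuum of slopes of either sign and any dependence between its coefficients. The covariates may be bounded, and the constant slope need not be designated. In particular, constancy of a slope at a nonzero value is testable. The identification is Hölder stable, which gives selection consistency at a polynomial signal strength. We also find when the exponent $1/4$, familiar from finite mixtures (Chen 1995[4]), is attained. One obstruction is a resonance: a slope that occasionally doubles is unusually hard to detect. To our knowledge these results are new.

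The main tool is a linear functional that is nonnegative on all logistic curves with coefficients in a given cube. It vanishes exactly when the slope is a positive integer multiple of a given number. Nonnegative certificates of this kind are familiar from super-resolution (de Castro and Gamboa 2012[5]). Ours is a Fejér average along a segment in the complex plane.

Section 2 gives the selector and the theory. Section 3 treats examples, including other links, and Section 4 concludes.

## 2. Identification for the GVCPLM via the Link

The data $(\mathbf X_i,T_i,Y_i)$, $i=1,\dots,n$, are independent copies from (1.1), and $p\ge1$ is fixed. Fix $0<b\le K$ and $L>0$. Let $\mathcal G$ be the set of probability laws of a vector $\boldsymbol\theta=(\theta_0,\dots,\theta_p)$ in $[-K,K]^{p+1}$, and put

$$F_G(\mathbf x)=E_G\,h\Big(\theta_0+\sum_{j=1}^p\theta_jx_j\Big),\qquad G\in\mathcal G .$$

Under the conditions of Section 2.3, $\Pr(Y=1\mid\mathbf X)=F_G(\mathbf X)$, where $G$ is the law of $(\phi_0(T),\dots,\phi_p(T))$. We write $S_1(G)$ for the set of coordinates that are constant under $G$, and $\|\cdot\|_L$ for the supremum norm on $[-L,L]^p$.

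**2.1. Polynomial Approximation.** The function $F_G$ is analytic however rough the $\phi_j$ are. Let $q_n=\lceil\log^2n\rceil$, and let $\mathcal P_n$ be the space of polynomials of degree at most $q_n$ in each of the $p$ variables. Let $\widehat F\in\mathcal P_n$ be a least squares fit of $Y_i$ on $\mathbf X_i$, using the observations with $\mathbf X_i\in[-L,L]^p$.

**2.2. Approach.** Let $\mathcal G_b$ consist of the laws in $\mathcal G$ under which at least one slope is a constant of modulus at least $b$. Put $\mathcal N_j=\{G\in\mathcal G_b: j\in S_1(G)\}$. We declare a coefficient constant if some model in which it is constant fits the data:

$$\widehat S_1=\Big\{j:\ \inf_{G\in\mathcal N_j}\|\widehat F-F_G\|_L\le\epsilon_n\Big\},\qquad \epsilon_n=n^{-1/2}(\log n)^{4p+1}. \tag{2.1}$$

This selector uses $K$, $b$ and $L$, but not $T_1,\dots,T_n$.

**2.3. Asymptotic Results.** We use the following conditions.

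- (A1) The index $T$ has a density and is independent of $\mathbf X$.
- (A2) The vector $\mathbf X$ has a density that is bounded away from zero on $[-L,L]^p$.
- (A3) The functions $\phi_j$ are measurable and $|\phi_j|\le K$.

Condition (A2) allows both bounded and Gaussian covariates. Condition (A3) replaces the usual smoothness condition.

For $\rho>0$, let $\mathcal C(\rho)$ be the class of models whose law $G$ has two properties. First, either $G\in\mathcal G_b$ or $S_1(G)=\emptyset$. Second, $\operatorname{Var}_G(\theta_j)\ge\rho^2$ for every $j\notin S_1(G)$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the coefficient functions.

**2.1. Lemma.** *Under (A1)–(A3), $\|\widehat F-F_G\|_L=o_P(\epsilon_n)$ uniformly in $G\in\mathcal G$.*

*Proof.* The function $F_G$ is holomorphic and bounded by one where $\max_j|\operatorname{Im}x_j|<\pi/(2pK)$. Its tensor Chebyshev coefficients therefore decay geometrically, and some $P_0\in\mathcal P_n$ satisfies $\|F_G-P_0\|_L\le Ce^{-cq_n}$.

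Let $\mathbf e$ be a vector of basis functions of $\mathcal P_n$, orthonormal for the law of $\mathbf X$ restricted to the cube, and set $\mathbf e=0$ off the cube. Expansion in Legendre polynomials and (A2) give $\|P\|_L^2\le H\,E[P(\mathbf X)^2;\mathbf X\in[-L,L]^p]$ on $\mathcal P_n$, with $H=Cq_n^{2p}$. Hence $|\mathbf e|^2\le H$.

The empirical Gram matrix of $\mathbf e$ has mean square Frobenius distance at most $H^2/n\to0$ from the identity. Also

$$E\Big|\frac1n\sum_{i=1}^n\mathbf e(\mathbf X_i)\{Y_i-P_0(\mathbf X_i)\}\Big|^2\le \frac{CH}n+\|F_G-P_0\|_L^2 .$$

The coefficient vector of $\widehat F-P_0$ is thus $O_P(\sqrt{H/n})$. It follows that $\|\widehat F-F_G\|_L=O_P(H/\sqrt n)=o_P(\epsilon_n)$. □

We now pass to complex values of one covariate. Put $h_{a,s}(z)=h(a+sz)$, $K'=(p+1)K$ and $c_*=\pi/\{2(K'+1)\}$. Define

$$\Omega_0=\{z:|\operatorname{Im}z|<c_*|\operatorname{Re}z|\},\qquad \Omega=\Omega_0\cup\{z:|\operatorname{Im}z|<\pi/(2K)\}.$$

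For $R\ge R_0=4(K'+2)/b$, the set

$$\Gamma=\{-r+iy:\ r\in\{R,2R\},\ |y|\le2\pi/b\}$$

lies in the cone $\Omega_0$.

**2.2. Lemma.**

*(i) Let $|a|\le K'$. Then $h_{a,s}$ is holomorphic and $|h_{a,s}|\le2$ on $\Omega_0$ for every real $s$. The same holds on $\Omega$ for $|s|\le K$.*

*(ii) There is $\omega\in(0,1]$, depending only on $p,K,b,L,R$, with the following property. If $D$ is holomorphic on $\Omega$, $|D|\le4$, and $|D|\le\epsilon\le1$ on $[-L,L]$, then $|D|\le4\epsilon^\omega$ on $\Gamma$. Any prescribed $\omega<1$ is admissible if $R$ is large enough and $L\ge3R$.*

*Proof.* (i) We have $|1+e^{-w}|\ge1/2$ whenever $|\operatorname{Im}w|\le\pi/2$ or $|\operatorname{Re}w|\ge1$. Let $w=a+sz$. If $z\in\Omega_0$ and $|s\operatorname{Im}z|>\pi/2$, then $|s\operatorname{Re}z|>K'+1$, so $|\operatorname{Re}w|>1$. In the strip, $|\operatorname{Im}w|\le\pi/2$ when $|s|\le K$.

(ii) The two-constants theorem (Ransford 1995[19], Section 4.3) gives $|D(z)|\le\epsilon^{\omega(z)}4^{1-\omega(z)}$. Here $\omega(z)$ is the harmonic measure of $[-L,L]$ in $\Omega\setminus[-L,L]$, extended by one on $[-L,L]$. It is continuous and positive, so it has a positive minimum on $\Gamma$.

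For the last claim, put $c'=c_*/(2\sqrt{1+c_*^2})$. For $r\in\{R,2R\}$, the disc with centre $-r$ and radius $c'r$ lies in $\Omega_0$. Its real diameter lies in $[-L,L]$ when $L\ge3R$. In either half disc, the harmonic measure of the diameter at $-r+iy$ is $1-(4/\pi)\arctan\{|y|/(c'r)\}$. For large $R$ this is at least $1-8/(c'bR)$ on $\Gamma$. □

Fix $\beta\in[b,K]$. For $r\in\{R,2R\}$ and integers $m\ge0$, define

$$\Lambda_m^rf=\int_{-1}^1(1-|t|)\,e^{-m\beta z_t}f(z_t)\,dt,\qquad z_t=-r+\frac{2\pi it}{\beta}.$$

Then $|\Lambda_m^rf|\le e^{2mKR}\sup_\Gamma|f|$. The number $\Lambda^r_mh_{a,s}$ is real, because $z_{-t}=\bar z_t$. Let $d(s)$ be the distance from $s$ to $\{\beta,2\beta,3\beta,\dots\}$.

**2.3. Lemma.** *Let $|a|\le K'$ and $|s|\le K$. With constants that are uniform in $a$, $s$ and $\beta$:*

*(i) $\Lambda_0^Rh_{a,\beta}=0$ and $\Lambda_0^Rh_{a,s}\ge c\,d(s)^2$.*

*(ii) For integers $m,l\ge1$, $\ \Lambda_m^Rh_{a,l\beta}=-l^{-1}\sum_{\zeta:\,\zeta^l=-e^a}\zeta^m$.*

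*(iii) For $m\ge1$, $\ |(2\Lambda_m^R-\Lambda_m^{2R})h_{a,s}-(-1)^{m-1}e^{ma}|\le C_m(s-\beta)^2$.*

*Proof.* Let

$$\sigma(y)=\int_{-1}^1(1-|t|)e^{2\pi iyt}\,dt=\Big(\frac{\sin\pi y}{\pi y}\Big)^2 .$$

For any real $s\ge\beta/4$ we have $\operatorname{Re}(a+sz_t)\le-2$. The expansion $h(w)=\sum_{k\ge1}(-1)^{k-1}e^{kw}$ then gives

$$\Lambda_m^rh_{a,s}=\sum_{k\ge1}(-1)^{k-1}e^{ka}e^{-(ks-m\beta)r}\,\sigma\Big(\frac{ks}\beta-m\Big). \tag{2.2}$$

(i) The first claim follows from (2.2), since $\sigma$ vanishes at the nonzero integers.

Let $\beta/4\le s\le K$ and $u=a-sR\le-2$. The inequality $|\sin k\alpha|\le k|\sin\alpha|$ gives $\sigma(ky)\le\sigma(y)$. Therefore

$$\Lambda_0^Rh_{a,s}\ge\sigma(s/\beta)\Big(e^u-\sum_{k\ge2}e^{ku}\Big)\ge\tfrac12e^{-K'-KR}\,\sigma(s/\beta).$$

Moreover $\sigma(s/\beta)\ge4\operatorname{dist}(s,\beta\mathbb Z)^2/(\pi K)^2$, and $\operatorname{dist}(s,\beta\mathbb Z)\ge d(s)/3$ in this range.

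Now let $-K\le s\le\beta/4$ and $w=a+sz_t$, with $r=R$. If $|s|\le\beta/4$, then $|\operatorname{Im}w|\le\pi/2$. If $s\le-\beta/4$, then $\operatorname{Re}w\ge2$. In both cases $\operatorname{Re}(1+e^{-w})\ge1/2$ and $|1+e^{-w}|\le1+e^{K'+KR}$. Hence $\operatorname{Re}h(w)\ge c$, so $\Lambda_0^Rh_{a,s}\ge c$. Since $d(s)\le2K$, this proves (i).

(ii) By (2.2), the left side is $-(-e^a)^{m/l}$ if $l$ divides $m$, and zero otherwise. The right side has the same values.

(iii) The derivative $\sigma'$ vanishes at every integer. By (2.2), at $s=\beta$ the function $s\mapsto\Lambda_m^rh_{a,s}$ has value $(-1)^{m-1}e^{ma}$ and derivative $-mr(-1)^{m-1}e^{ma}$. The combination in (iii) has the same value and zero derivative. Its second derivative is bounded, by Lemma 2.2(i) and the identity $h''=h(1-h)(1-2h)$. □

**2.4. Theorem.** *(Identification and Stability). There are $\nu\in(0,1]$ and $C<\infty$, depending only on $p,K,b,L$, such that the following holds for all $G_0\in\mathcal G_b$ and $G\in\mathcal G$.*

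*(i) If $\theta_j=\beta_j$ almost surely under $G_0$, then*

$$E_G(\theta_j-\beta_j)^2\le C\,\|F_G-F_{G_0}\|_L^{\nu}. \tag{2.3}$$

*(ii) If $F_G=F_{G_0}$ on $[-L,L]^p$, then $G=G_0$.*

*If $K<2b$, then any prescribed $\nu<1$ is admissible in (2.3) once $L\ge L_0(\nu,p,K,b)$.*

*Proof.* Let $k\ge1$ be such that $\theta_k=\beta$ under $G_0$, with $|\beta|\ge b$. After changing the signs of $x_k$ and $\theta_k$, we may assume $\beta>0$. Put $x_*=\min(L,1)$. Fix the other covariates at values $|x_j|\le x_*$, and write

$$A=\theta_0+\sum_{1\le j\le p,\ j\ne k}\theta_jx_j,\qquad B=\theta_k,\qquad D(z)=E_Gh_{A,B}(z)-E_{G_0}h_{A,\beta}(z).$$

Then $|A|\le K'$. By Lemma 2.2, $|D|\le\eta:=4\|F_G-F_{G_0}\|_L^\omega$ on $\Gamma$. We take $R=R_0$, except for the last assertion of the theorem.

*Step 1: the slope is close to a multiple of $\beta$.* Apply $\Lambda_0^R$ to $D$. Lemma 2.3(i) gives

$$E_G\,d(B)^2\le C\eta. \tag{2.4}$$

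*Step 2: the multiple is one.* We show that, for some $\nu_1\in(0,1]$,

$$E_G(B-\beta)^2\le C\eta^{\nu_1}. \tag{2.5}$$

If $K<2b$, then $2\beta-s\ge2b-K>0$ for $|s|\le K$. Thus $d(s)\ge c|s-\beta|$, and (2.5) holds with $\nu_1=1$.

Let $K\ge2b$. Let $l(s)$ be the least positive integer with $|s-l(s)\beta|=d(s)$, so that $l(s)\le\lceil K/b\rceil$. Put $E_0=[-e^{K'},-e^{-K'}]$. Let $E_1$ be the union of the radial segments

$$\{\varrho\zeta:\ e^{-K'}\le\varrho\le e^{K'}\},\qquad \zeta^l=-1,\quad \zeta\ne-1,\quad 2\le l\le\lceil K/b\rceil .$$

The set $E=E_0\cup E_1$ is a finite union of disjoint segments that avoid the origin, so its complement is connected.

We use the Bernstein–Walsh theorem ([19], Section 6.3). It states that a function holomorphic near a compact set with connected complement is approximated on that set by polynomials of degree $N$, with an error that decreases geometrically in $N$. Apply it to the function equal to $0$ near $E_0$ and to $1/\zeta$ near $E_1$, and multiply by $\zeta$. This gives $\vartheta\in(0,1)$ and, for each $N\ge1$, a polynomial $Q(\zeta)=\sum_{m=1}^N\alpha_m\zeta^m$ with

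$$|Q-\mathbf 1_{E_1}|\le C\vartheta^N\quad\text{on }E.$$

These polynomials are uniformly bounded on the segment $E_0$. Bernstein's growth inequality and Cauchy's estimate give $\sum_m|\alpha_m|\le C^N$.

Let $\Lambda=-\sum_m\alpha_m\Lambda_m^R$. By Lemma 2.3(ii), $\Lambda h_{a,l\beta}$ is the average of $Q$ over the $l$ roots of $\zeta^l=-e^a$. For $l\le\lceil K/b\rceil$ all these roots lie in $E$. For $l=1$ the root lies in $E_0$, and for $l\ge2$ at most one root does. Hence

$$|\Lambda h_{a,\beta}|\le C\vartheta^N,\qquad \operatorname{Re}\Lambda h_{a,l\beta}\ge\tfrac12-C\vartheta^N\quad(2\le l\le\lceil K/b\rceil).$$

By Lemma 2.2(i) and $h'=h(1-h)$, there is $C_1>1$ such that

$$|\Lambda h_{a,s}-\Lambda h_{a,l(s)\beta}|\le C_1^Nd(s),\qquad |\Lambda D|\le C_1^N\eta .$$

Taking expectations and using (2.4), we obtain

$$\tfrac12\,G\{l(B)\ge2\}\le C\vartheta^N+C_1^N\{\eta+E_Gd(B)\}\le C\vartheta^N+C\,C_1^N\eta^{1/2}.$$

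If $\eta>0$, choose $N=\max\{1,\lceil\log(1/\eta)/(4\log C_1)\rceil\}$. If $\eta=0$, let $N\to\infty$. In both cases $G\{l(B)\ge2\}\le C\eta^{\nu_1}$, with $\nu_1=\min\{1,\log(1/\vartheta)/\log C_1\}/4$. Finally,

$$(B-\beta)^2\le d(B)^2+4K^2\mathbf 1\{l(B)\ge2\},$$

which gives (2.5).

*Step 3: the other coefficients.* Apply $2\Lambda_m^R-\Lambda_m^{2R}$ to $D$. Lemma 2.3(iii) and (2.5) give

$$|E_Ge^{mA}-E_{G_0}e^{mA}|\le C_m\eta^{\nu_1},\qquad m\ge1. \tag{2.6}$$

Let $j\notin\{0,k\}$ and suppose that $\theta_j=\beta_j$ under $G_0$. Consider the quantity

$$E\Big[e^{\theta_0}\big\{e^{x_*(\theta_j-\beta_j)}+e^{-x_*(\theta_j-\beta_j)}-2\big\}\Big]\ \ge\ e^{-K}x_*^2\,E(\theta_j-\beta_j)^2. \tag{2.7}$$

The left side is a linear combination, with bounded weights, of the values of $Ee^A$ at $x_j=0,\pm x_*$, the remaining covariates being zero. It vanishes under $G_0$. By (2.6) it is at most $C\eta^{\nu_1}$ under $G$.

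If $\theta_0=\beta_0$ under $G_0$, take $A=\theta_0$ and $m=1,2$ in (2.6). This gives

$$e^{-2K}E_G(\theta_0-\beta_0)^2\le E_G(e^{\theta_0}-e^{\beta_0})^2\le C\eta^{\nu_1}.$$

Together with (2.5), this proves (i) with $\nu=\omega\nu_1$. When $K<2b$ we have $\nu_1=1$, and the last assertion follows from Lemma 2.2(ii).

For (ii) we have $\eta=0$, so $\theta_k=\beta$ under $G$. By (2.6), the bounded variable $e^A$ has the same moments under $G$ and $G_0$. Thus $A$ has the same law under both, for every choice of $|x_j|\le x_*$. The moment generating functions of $(\theta_j)_{j\ne k}$ therefore agree on an open set. They are entire, so they agree everywhere, and $G=G_0$. □

This theorem applies to any two bounded models of which one has a nonzero constant slope, since $K$ and $b$ can be chosen accordingly. Under (A1) and (A2), one such slope makes the law of all the coefficients recoverable from $(\mathbf X,Y)$. In particular, it reveals which other coefficients are constant, including the intercept and any that are zero. For $p=1$ and $\eta=0$, Step 2 could be replaced by the identifiability result of [6].

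**2.5. Theorem.** *(Selection Consistency). Suppose that (A1)–(A3) hold, and let $\nu$ be admissible in (2.3). For every $0<\kappa<\nu/4$,*

$$\inf_{\mathcal C(n^{-\kappa})}\Pr(\widehat S_1=S_1)\to1 .$$

*If $K<2b$ and (A2) holds for every $L$, then this is true for every $0<\kappa<1/4$, with a suitable $L$ in (2.1).*

*Proof.* By Lemma 2.1, we may work on the event $\|\widehat F-F_G\|_L\le\epsilon_n$. If $j\in S_1$, then $G\in\mathcal N_j$ by the definition of the class, and so $j\in\widehat S_1$.

If $j\in\widehat S_1$, then some $G_0\in\mathcal N_j$ satisfies $\|F_G-F_{G_0}\|_L\le3\epsilon_n$. By (2.3), $\operatorname{Var}_G(\theta_j)\le C\epsilon_n^\nu$. This is less than $n^{-2\kappa}$ for large $n$, so $j\in S_1$.

For the last claim, take $\nu\in(4\kappa,1)$ and $L\ge L_0$. □

To assess these rates, fix the laws of $\mathbf X$ and $T$. Let $\kappa^*$ be the supremum of the $\kappa$ for which some sequence of selectors is uniformly consistent over $\mathcal C(n^{-\kappa})$. These selectors may use $T_1,\dots,T_n$ and may know both laws.

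**2.6. Theorem.** *(Optimal Exponent). Suppose that (A1)–(A3) hold.*

*(i) We have $0<\kappa^*\le1/4$.*

*(ii) If $K<2b$ and (A2) holds for every $L$, then $\kappa^*=1/4$.*

*(iii) If $K\ge2b$, or if $\mathbf X$ is bounded, then $\kappa^*<1/4$.*

*(iv) For every $\kappa>0$ there is $L_1>0$, depending only on $\kappa,p,K,b$, such that $\kappa^*\le\kappa$ whenever $\max_j|X_j|\le L_1$ almost surely.*

*Proof.* In view of Theorem 2.5, only the upper bounds on $\kappa^*$ remain.

*Step 1: the index does not help.* Suppose that $G_0,G_1\in\mathcal C(2\rho)$, that $S_1(G_0)\ne S_1(G_1)$, and that

$$\chi^2:=E\,\frac{\{F_{G_1}(\mathbf X)-F_{G_0}(\mathbf X)\}^2}{F_{G_0}(\mathbf X)\{1-F_{G_0}(\mathbf X)\}}\le\frac Cn. \tag{2.8}$$

We claim that every selector has worst-case error probability at least $c>0$ over $\mathcal C(\rho)$.

Split $[0,1]$ into $M$ intervals of equal probability under the law of $T$. For $\iota=0,1$, let the coefficient vector be a step function whose values on these intervals are independent draws from $G_\iota$. As $M\to\infty$, with probability tending to one, this function lies in $\mathcal C(\rho)$ and has structure $S_1(G_\iota)$.

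Two of the $T_i$ fall in the same interval with probability at most $n^2/M$. Hence the law of the sample, averaged over the draws, converges in total variation to a product law. Under this product law, $T$ is independent of $(\mathbf X,Y)$ and $\Pr(Y=1\mid\mathbf X)=F_{G_\iota}(\mathbf X)$. By (2.8), the chi-square divergence between the two product laws is at most $e^C-1$. The claim follows from the two-point bound (Tsybakov 2009[22], Theorem 2.2).

*Step 2: two laws.* Let $\delta_{a,s}$ be the point mass at $(a,s,\dots,s)$. Put $v=x_1+\dots+x_p$ and $w=h(bv)$. Take $\tau_0\in(0,1]$ with $\log(1+\tau_0)\le K$. For $i=1,\dots,N$, let

$$\tau_i=\tau_0\,\frac{N+i}{2N},\qquad a_i=\log(1+\tau_i).$$

A direct calculation gives $h(a_i+bv)-w=\tau_iw(1-w)/(1+\tau_iw)$.

Take $s\ne b$ with $|s|\le K$, real numbers $c_1,\dots,c_N$, and $\lambda>0$ such that

$$\lambda\Big(1+\sum_i\frac{|c_i|}{\tau_i}\Big)\le\frac1{4N}. \tag{2.9}$$

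Define

$$G_0=\frac12\delta_{0,b}+\frac1{2N}\sum_i\delta_{a_i,b},\qquad G_1=G_0+\lambda\Big\{\delta_{0,s}-\delta_{0,b}-\sum_i\frac{c_i}{\tau_i}(\delta_{a_i,b}-\delta_{0,b})\Big\}.$$

By (2.9), $G_1$ is a probability law in which every atom of $G_0$ keeps at least half its mass. The variance of the intercept is therefore bounded away from zero under both laws, uniformly in $N$. The slopes equal $b$ under $G_0$, and they have variance $\lambda(1-\lambda)(s-b)^2$ under $G_1$. Thus both laws lie in $\mathcal C(c\sqrt\lambda)$, and their structures differ.

Define $f$ by $h(sv)-w=w(1-w)f(w)$. Since $F_{G_0}(1-F_{G_0})\ge w(1-w)/4$,

$$\chi^2\le4\lambda^2\,E\Big[w(1-w)\Big\{f(w)-\sum_i\frac{c_i}{1+\tau_iw}\Big\}^2\Big]. \tag{2.10}$$

For $s=b/2$ and $s=2b$, respectively,

$$f(w)=\frac{\sqrt{1-w}-\sqrt w}{\sqrt{w(1-w)}\,(\sqrt{1-w}+\sqrt w)}\qquad\text{and}\qquad f(w)=\frac{2w-1}{w^2+(1-w)^2}. \tag{2.11}$$

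In the first case $w(1-w)f(w)^2\le1$. The choice $s=b/2$, $N=1$, $c_1=0$ and $\lambda=n^{-1/2}$ then satisfies (2.8) and, for large $n$, (2.9). This proves $\kappa^*\le1/4$.

*Step 3: the intercept hides the variation.* If $K\ge2b$, take $s=2b$ and $J=[0,1]$. Otherwise, if $\mathbf X$ is bounded, take $s=b/2$ and let $J\subset(0,1)$ be a compact interval that contains all values of $w$. In either case (2.11) shows that $f$ is holomorphic near $J$. It is therefore holomorphic and bounded inside a Bernstein ellipse $\mathcal E$ of $J$ with some parameter $\varrho>1$.

Choose $\tau_0$ so small that $\vartheta=(1+\tau_0\max_{\mathcal E}|w|)/\varrho<1$. Put $\Pi(w)=\prod_i(1+\tau_iw)$. Bernstein's theorem (Trefethen 2013[21], Theorem 8.2) gives a real polynomial $P$ of degree less than $N$ with

$$\sup_J|P-f\Pi|\le C\varrho^{-N}\sup_{\mathcal E}|f\Pi|\le C\vartheta^N .$$

Define the $c_i$ by the partial fraction expansion

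$$\frac{P(w)}{\Pi(w)}=\sum_i\frac{c_i}{1+\tau_iw},\qquad c_i=\frac{P(-1/\tau_i)}{\prod_{l\ne i}(1-\tau_l/\tau_i)}.$$

Since $\Pi\ge1$ on $J$, (2.10) gives $\chi^2\le C\lambda^2\vartheta^{2N}$.

We have $|P|\le C2^N$ on $J$ and $1/\tau_i\le2/\tau_0$. Bernstein's growth inequality gives $|P(-1/\tau_i)|\le C^N$. Also

$$\prod_{l\ne i}\Big|1-\frac{\tau_l}{\tau_i}\Big|\ge\frac{(i-1)!\,(N-i)!}{(2N)^{N-1}}\ge\frac{(N-1)!}{(4N)^{N-1}}\ge C^{-N}.$$

So (2.9) holds for all $N$ with $\lambda=C_2^{-N}$, for some $C_2>1$. With $\xi=\log(1/\vartheta)/\log C_2>0$, we have $\chi^2\le C\lambda^{2+2\xi}$.

Take the least $N$ with $\lambda^{2+2\xi}\le1/n$. Then (2.8) holds and $\sqrt\lambda\ge cn^{-1/(4+4\xi)}$. Hence

$$\kappa^*\le\frac1{4(1+\xi)}, \tag{2.12}$$

which proves (iii).

For (iv), take $s=b/2$, fix $\tau_0$, and suppose that $bpL_1<1/2$. Then $|w-1/2|\le bpL_1/4$. Now let $P$ be the Taylor polynomial of degree $N-1$ of $f\Pi$ at $1/2$. On the disc $|w-1/2|\le1/4$ we have $|f\Pi|\le C2^N$. Cauchy's estimate gives $|P-f\Pi|\le C(2bpL_1)^N$ on the range of $w$, and $|P(-1/\tau_i)|\le C^N$, with constants free of $L_1$. Thus (2.12) holds with $\vartheta=2bpL_1$ and with $C_2$ free of $L_1$. As $L_1\to0$, $\xi\to\infty$. □

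This theorem shows that, for Gaussian covariates with a nonsingular covariance matrix, $\kappa^*=1/4$ if and only if $K<2b$. The threshold has a simple source. A logistic curve with slope $2b$ is a rational function of the curve with slope $b$, so a varying intercept can imitate it closely on the whole real line. The curve with slope $b/2$ has branch points at the two ends of the range, as (2.11) shows.

For comparison, the classical rate for testing against alternatives of smoothness $r$ is $n^{-2r/(4r+1)}$ (Ingster 1993[15]). Its exponent tends to zero with $r$. The exponent in Theorem 2.5 does not depend on $r$, and in case (ii) of Theorem 2.6 it can be taken larger than the classical one whenever $r<1/4$.

**2.4. Computation.** Fix $j$, the position of the constant slope, and the values of these constants. The minimization in (2.1) is then a convex problem in $G$. Restrict $\boldsymbol\theta$ to a grid of mesh $o(\epsilon_n)$ that contains $\pm b$ in each coordinate, and restrict $\mathbf x$ to a grid of mesh $o(\epsilon_n/q_n^2)$. Since $h$ is Lipschitz and $\widehat F$ obeys Markov's inequality for polynomials, this changes the criterion by $o_P(\epsilon_n)$. The proof of Theorem 2.5 is unaffected. For fixed $p$, the selector thus requires polynomially many linear programs of polynomial size. We make no claim about its performance at moderate sample sizes.

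## 3. Examples

The following examples are analytic. They illustrate the conditions and the role of the link.

**Example 1.** The logistic simulation of [23] with four covariates has standard normal covariates, a uniform index, no intercept, and slopes

$$2,\qquad 1,\qquad 2T^3+4T^2-4T,\qquad 2\sin(2\pi T).$$

With the covariates and the index drawn independently, our conditions hold with $b=2$, $K=3$ and every $L$. The structure of this model is therefore determined even if the index is deleted from the data. The model belongs to a class with $\kappa^*=1/4$.

**Example 2.** Consider Poisson regression with the log link, under (A1)–(A3). The mean is $F_G(\mathbf x)=E_G\exp(\theta_0+\sum_j\theta_jx_j)$, so the left side of (2.7) is a linear combination of three values of $F_G$. Hence (2.3) holds for every constant slope with $\nu=1$, for any $L$ and with no condition involving $b$. The proof of Lemma 2.1 applies, because $F_G$ is entire and $\operatorname{Var}(Y\mid\mathbf X)$ is bounded on the cube. Replace $\mathcal N_j$ by the set of all laws under which $\theta_j$ is constant. Then (2.1) selects the constant slopes consistently for every $\kappa<1/4$, even with bounded covariates. By Theorem 2.6(iii), this is impossible for the logit link.

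**Example 3.** For the probit link $\Phi$, the identification in Theorem 2.4 fails. The reason is the heat equation, a classical obstruction for normal location-scale mixtures (see Teicher 1960[20]). Let $Z$ be a standard Brownian motion, let $0<\delta<1/2$, and put

$$\tau=\min\{\delta,\ \inf\{t:|Z_t|=\delta\}\},\qquad W=(1-\tau)^{-1/2}.$$

The process $\Phi\{(u+Z_t)/\sqrt{1-t}\}$ is a bounded martingale. Hence $\Phi(u)=E\,\Phi\{W(u+Z_\tau)\}$ for all $u$.

Take $Z$ independent of $\boldsymbol\theta$. Then $\boldsymbol\theta$ and $(W(\theta_0+Z_\tau),W\theta_1,\dots,W\theta_p)$ give the same regression function, and they differ by $O(\delta)$. Since $W$ is nondegenerate, every nonzero constant slope has become a varying one. Every law on a cube is the law of a measurable function of $T$, so the second vector also defines a varying coefficient model.

**Example 4.** Three of the assumptions behind Theorem 2.4 cannot simply be dropped. Let $p=1$ and let $T$ be uniform.

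- *A nonzero constant slope.* The model with $\phi_0=0$ and $\phi_1(t)=\sin(2\pi t)$ has $F_G\equiv1/2$. So does the model with $\phi_0=\phi_1=0$.
- *Boundedness.* Let $U$ have characteristic function $1/\cosh(\pi t/2)$. Comparing characteristic functions gives $h(u)=E\,h(2u-2U)$; see also [6], Proposition 3.5. Mixing the two sides shows that a constant slope $\beta$ is imitated exactly by a slope with values $\beta$ and $2\beta$, together with an unbounded intercept.
- *Independence.* If $X_1=2T-1$, then the term $\phi_1(T)X_1$ can be absorbed into $\phi_0(T)$.

## 4. Conclusions

For the logistic GVCPLM with bounded coefficients and continuous covariates independent of the index, one nonzero constant slope is enough to identify the structure without smoothness and without observing the index. Selection is possible at a polynomial signal strength. For covariates that are either bounded or have an everywhere positive continuous density, the optimal exponent is $1/4$ exactly when they are unbounded and $K<2b$. In the other cases we have shown that it lies strictly between $0$ and $1/4$, but we have not found its value. The number of covariates is fixed throughout, and a diverging dimension is not treated.
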